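# On the existence of closed forms for convex envelopes over polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which real analytic functions with indefinite Hessian on a connected open set have a convex envelope in closed form over every polytope in that set. A closed form may be piecewise defined and may involve radicals, exponentials, logarithms and integrals. In two variables these functions are exactly those whose graph lies on a quadric and the quotients of a polynomial of degree at most three by the square of an affine function. For them, radicals suffice. In three or more variables there are none. Over boxes, we prove that all quadratic functions of $n$ variables have closed-form envelopes if and only if $n\le 3$. We also prove that, for integers $a,b\ge2$, the envelope of $x^ay^b$ over a nonnegative box has a closed form near the upper corner if and only if $a=b$ or $a+b\le 6$.

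KEYWORDS: Global Optimization, Convex Envelope, KKT Conditions, Liouvillian Functions.

## 1 Introduction

Let $f$ be continuous on a polytope $P\subset\mathbb R^n$. Its convex envelope $conv_{f,P}$ is the largest convex function which does not exceed $f$ on $P$. Equivalently,

$$conv_{f,P}(\mathbf x)=\min\Big\{\sum_{i=1}^k\lambda_if(p_i):\ \sum_{i=1}^k\lambda_i(1,p_i)=(1,\mathbf x),\ \lambda_i\ge0,\ p_i\in P,\ k\ge1\Big\}.\tag{1}$$

Branch-and-bound methods obtain lower bounds from such underestimators, and since McCormick's formula [17] much work has gone into finding explicit expressions for them. Most results on non-polyhedral envelopes concern special domains, such as boxes [8, 10, 15] or simplices [13], or require some compatibility between the function and the polytope [4]. The main exceptions are $xy$ and $y/x$, whose envelopes are known over every polygon [14]. For quadratic functions of more variables, exact conic formulations with auxiliary variables are available [1, 20], but they do not give a formula for the envelope.

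Building on [16], Locatelli [12] derived the envelope of $xy$ over a polygon by solving a KKT system parametrically. These formulae are used to generate cuts in [18], and have been extended to nonconvex polygons [7] and to piecewise quadratic functions [9]. For $x^ay^b$ with $a\ne b$, one of the KKT systems in [12] is left in implicit form. That paper ends by proposing to treat other functions and higher dimensions.

In this paper we determine how far the search for formulae over general polytopes can go, for analytic functions with indefinite Hessian. The functions are not assumed to be algebraic, and the formulae may be transcendental. Galois theory has been used before to exclude formulae in optimization [3], and we also borrow standard arguments from the theory of solvability in finite terms [11, 19]. We are not aware of an earlier classification of this kind for convex envelopes.

In Section 2 we define closed forms and state the results. In Section 3 we show that, if a closed-form envelope is affine along a family of hyperplanes, then this family satisfies equations of degree four. Sections 4 and 5 contain the classification in two and in more variables. The next two sections concern boxes: Section 6 settles the system left open in [12], and Section 7 deals with quadratic functions.

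## 2 Closed forms and main results

All polytopes are full-dimensional. We write $w=conv_{f,P}$, and $chull$ for the convex hull. The condition on the Hessian in the following assumption is the one used in [12].

**Assumption 2.1** *The function $f$ is real analytic on a connected open set $U\subset\mathbb R^n$, and its Hessian has eigenvalues of both signs at every point of $U$.*

Let $\mathcal M$ be the field of germs of complex meromorphic functions at a point of $\mathbb R^n$. A germ is *Liouvillian* if it belongs to the last field of a tower

$$\mathbb C(\mathbf x)=K_0\subset K_1\subset\dots\subset K_r\subset\mathcal M,\qquad K_i=K_{i-1}(\theta_i),\tag{2}$$

where, for each $i$, one of the following holds:

* **(a)** all partial derivatives $\partial_j\theta_i$ lie in $K_{i-1}$;
* **(b)** $\theta_i\neq0$ and all quotients $\partial_j\theta_i/\theta_i$ lie in $K_{i-1}$.

Each $K_i$ is closed under differentiation. These steps produce radicals, exponentials, logarithms, trigonometric functions and their inverses, and indefinite integrals.

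**Definition 2.1** *The envelope $w$ has a closed form if its germs at a dense set of points are Liouvillian. It is expressible by radicals if, up to a set of lower dimension, its domain is a finite union of open semialgebraic sets on each of which $w$ is obtained from $\mathbf x$ and constants by arithmetic operations and complex radicals.*

The second property implies the first. Our negative results exclude the first, and our positive results give the second. Both properties are preserved by affine changes of variables, by adding an affine function to $f$, and by multiplying $f$ by a positive constant.

**Theorem 2.1** *Let Assumption 2.1 hold with $n=2$. The following are equivalent.*

1. *$conv_{f,P}$ has a closed form for every triangle $P\subset U$.*
2. *$conv_{f,P}$ is expressible by radicals for every polytope $P\subset U$.*
3. *The graph of $f$ lies on a quadric surface, or $f=C/L^2$, where $C$ is a polynomial of degree at most three and $L$ is an affine function without zeros in $U$.*

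Besides $xy$ and $y/x$, the list contains $x^2y$, $y/x^2$, $x^3-3xy^2$ and $\sqrt{1+xy}$, on domains where the assumption holds. It does not contain $x^2y^2$, $y\sqrt x$, $ye^x$ or $x\log y$.

**Theorem 2.2** *Let Assumption 2.1 hold with $n\ge3$. Then $U$ contains a polytope $P$ with at most $n+3$ vertices such that $conv_{f,P}$ has no closed form.*

Since $U$ may be arbitrarily small, the negative conclusions of both theorems only need the Hessian to be indefinite at one point.

**Theorem 2.3** *Let $f=x^ay^b$ with integers $a,b\ge2$, and let $\mathcal B=[l_x,u_x]\times[l_y,u_y]$ with $u_x,u_y>0$. Suppose that the tangent plane at $(u_x,u_y)$ lies strictly below $f$ on the rest of $\mathcal B$, as is the case when $l_x,l_y\ge0$. If $a=b$ or $a+b\le6$, then $conv_{f,\mathcal B}$ is expressible by radicals near $(u_x,u_y)$. Otherwise, it has no closed form in any neighborhood of this corner.*

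**Theorem 2.4** *For $n\le3$, the envelope of every quadratic function over every box in $\mathbb R^n$ is expressible by radicals. Each of its pieces has degree at most four over $\mathbb R(\mathbf x)$. For each $n\ge4$ there is a quadratic function whose envelope over $[0,1]^n$ has no closed form.*

We will need two preliminary facts. If $\ell\le f$ on $P$ and $\ell$ is affine, the points of $P$ where $\ell=f$ are called its *contact points*.

**Observation 2.1** *Let $f$ be continuous and semialgebraic on $P$. There are finitely many connected open semialgebraic sets, called cells, whose union is dense in $P$ and on each of which we can choose, analytically in $\mathbf x$:*

* *an affine function $\ell_{\mathbf x}\le f$ with $\ell_{\mathbf x}(\mathbf x)=w(\mathbf x)$;*
* *an optimal solution of (1) with positive weights, in which $p_1,\dots,p_k$ are affinely independent extreme points of the convex hull of the contact points of $\ell_{\mathbf x}$.*

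*The number $k$, and the face $F_i$ of $P$ which has $p_i$ in its relative interior, are constant on each cell. If $k=n+1$, then $w$ is affine on the cell.*

**Proof.** For $\mathbf x$ in the interior of $P$, let $\ell_{\mathbf x}$ support $w$ at $\mathbf x$. An optimal solution of (1) only gives positive weight to contact points. Hence $\mathbf x$ lies in their convex hull, and Carathéodory's theorem gives the $p_i$. All choices can be made semialgebraically, and semialgebraic functions are analytic outside a semialgebraic set of lower dimension [5]. Finally, $w=\ell_{\mathbf x}$ on $chull\{p_1,\dots,p_k\}$, which is a neighborhood of $\mathbf x$ if $k=n+1$. □

The second fact is a special case of a classical theorem of Hurwitz (see [6]).

**Observation 2.2** *Let $J$ be analytic near a point of $\mathbb R^2$ or $\mathbb C^2$. If $J$ is rational of degree at most $d$ along all nearby lines parallel to either of two independent directions, then $J$ is rational.*

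**Proof.** Take the two directions as axes and fix distinct values $x_0,\dots,x_{2d}$. Consider the linear equations $J(x_i,y)D(x_i)=N(x_i)$ in the $2d+2$ coefficients of two polynomials $N,D$ of degree at most $d$. They have a nonzero solution with entries polynomial in $y$. For fixed $y$, write $J=N_0/D_0$. Then $N_0D-ND_0$ has degree at most $2d$ and has $2d+1$ roots. Thus $JD=N$ identically, and $D\ne0$. □

## 3 An obstruction of degree four

The slope $u$ of a family of lines which fills an open set of the plane satisfies $u_x+uu_y=0$. We first determine the Liouvillian solutions of this equation.

**Theorem 3.1** *Let $u(x,y)$ be a Liouvillian germ with $u_x+uu_y=0$. Then $F(u,y-ux)=0$ for some nonzero polynomial $F$ of degree at most four.*

**Proof.** Fix a tower (2) containing $u$. Let $T$ be an indeterminate, and let $D=\partial_x+T\partial_y$ be the derivation of $\mathcal M(T)$ with $DT=0$.

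*Step 1: if $I\in\mathcal M(T)$ and $DI=0$, then $I\in K_0(T)$.* Near a point $(T_0,x_0,y_0)$ where $I$ is holomorphic, $DI=0$ means that $I=J(T,y-Tx)$ for a holomorphic function $J(T,V)$. For fixed $(x,y)$, the function $I$ is rational in $T$, of bounded degree. So $J$ is rational of bounded degree on all lines $V=y-Tx$ with $(x,y)$ near $(x_0,y_0)$. By Observation 2.2, $J$ is rational.

*Step 2: $u$ is algebraic over $K_0$.* Otherwise, let $i\ge1$ be the least index such that $u$ is algebraic over $K_i$, and set $K=K_{i-1}$, $\theta=\theta_i$. Then $u$ and $\theta$ are transcendental over $K$, and $\theta$ is algebraic over $K(u)$, say of degree $N$.

Let $\delta=\partial_x+u\partial_y$. Since $\delta u=0$, the derivation $\delta$ maps $K(u)$ into itself, and the $K$-isomorphism $K(T)\to K(u)$ with $T\mapsto u$ carries $D$ to $\delta$.

In case (a), $\delta\theta=\theta_x+u\theta_y$ lies in $K(u)$. Let $R(u)$ be $1/N$ times the trace of $\theta$ over $K(u)$. Derivations commute with traces, so $\delta R(u)=\theta_x+u\theta_y$. Hence $DR(T)=\theta_x+T\theta_y$, that is, $D(R(T)-\theta)=0$. Step 1 gives $\theta\in K(T)\cap\mathcal M=K$, a contradiction.

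In case (b), let $R(u)$ be the norm of $\theta$. Then $\delta R/R=N\delta\theta/\theta$. In the same way we get $D(R(T)/\theta^N)=0$ and $\theta^N\in K$, again a contradiction.

*Step 3: the degree.* Let $v=y-ux$. Since $\delta u=\delta v=0$ and $\delta x=1$, the element $x$ is transcendental over $\mathbb C(u,v)$. By Step 2, $\mathbb C(x,u,v)=K_0(u)$ has transcendence degree two. Hence $F(u,v)=0$ for an irreducible polynomial $F$, say of degree $k$.

By the uniform position theorem [2, Chapter III, §1], the monodromy group of the intersection of an irreducible plane curve of degree $k$ with a general line is the symmetric group $S_k$. Therefore $F(T,y-Tx)$ is irreducible over $K_0$, with Galois group $S_k$. It remains to see that this group is solvable.

Let $E_i$ be the algebraic closure of $K_0$ in $K_i$. If $\theta_i$ is transcendental over $K_{i-1}$, then $E_i=E_{i-1}$. If it is algebraic of degree $N$, comparison with its trace or norm shows that $\theta_i\in K_{i-1}$ in case (a), and $\theta_i^N\in K_{i-1}$ in case (b). Then $K_i/K_{i-1}$ is cyclic. Its Galois group acts on $E_i$ with fixed field $E_{i-1}$, so $E_i/E_{i-1}$ is cyclic too. As $u\in E_r$, the group $S_k$ is solvable, and $k\le4$. □

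A *ruling* is a family of affine functions $\ell_\tau\le f$ on $P$, analytic in a parameter $\tau$ which ranges over an open interval, with $n$ affinely independent contact points $p_1(\tau),\dots,p_n(\tau)$ depending continuously on $\tau$. We have $w=\ell_\tau$ on the simplex spanned by these points. We denote by $\ell'_\tau$ the derivative with respect to $\tau$, which is again an affine function.

**Corollary 3.1** *Let $w$ have a closed form and let $\ell_\tau$ be a ruling. For any three linear functionals $\varphi_1,\varphi_2,\varphi_3$ on the space of affine functions, the three functions $\varphi_j(\ell'_\tau)$ satisfy a nontrivial homogeneous equation of degree four.*

**Proof.** The function $\sigma\mapsto\ell_\sigma(p_i(\tau))$ is maximal at $\sigma=\tau$, so

$$\ell'_\tau(p_i(\tau))=0,\qquad i=1,\dots,n.\tag{3}$$

If $\ell'_\tau$ and $\ell''_\tau$ are always linearly dependent, all the $\ell'_\tau$ are multiples of one function and the claim is obvious. Otherwise, take $\tau_0$ at which they are independent. For $\tau$ near $\tau_0$, (3) shows that the zero set of $\ell'_\tau$ is the affine hull of the $p_i(\tau)$. Choose $\mathbf x_0$ in the relative interior of the simplex of $\tau_0$, with $\ell''_{\tau_0}(\mathbf x_0)\ne0$.

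Near $\mathbf x_0$, the equation $\ell'_\tau(\mathbf x)=0$ defines an analytic function $\tau(\mathbf x)$, and $\mathbf x$ lies in the simplex of $\tau(\mathbf x)$. Thus

$$w(\mathbf x)=\ell_{\tau(\mathbf x)}(\mathbf x),\qquad\nabla w(\mathbf x)=\nabla\ell_{\tau(\mathbf x)}.$$

Take a tower for $w$ at a point near $\mathbf x_0$. On a nonempty open set of nearby points $z$, its generators are holomorphic and none of the finitely many denominators in its defining relations, or in the expression of $w$, vanishes. For such $z$ the tower can be restricted to any plane through $z$. So $W(x,y)=w(z+xe_1+ye_2)$ is Liouvillian for all vectors $e_1,e_2$.

Write $\ell'_\tau(z+xe_1+ye_2)=\alpha(\tau)x+\beta(\tau)y+\gamma(\tau)$, and suppose that $\beta(\tau(z))\neq0$. Then $W_{xy}=\beta\tau_x$ and $W_{yy}=\beta\tau_y$, while $(\tau_x,\tau_y)$ is a nonzero multiple of $(\alpha,\beta)$. Hence the Liouvillian germ $u=-W_{xy}/W_{yy}$ satisfies

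$$u=-\alpha/\beta,\qquad y-ux=-\gamma/\beta,\qquad u_x+uu_y=0.$$

By Theorem 3.1, $\alpha,\beta,\gamma$ satisfy a nontrivial homogeneous quartic equation on an interval, and so for all $\tau$.

This proves the claim when the $\varphi_j$ are the derivatives along $e_1,e_2$ and a nonzero multiple of the evaluation at $z$. Such triples contain a nonempty open set. The claim is equivalent to the vanishing of the Wronskian of the fifteen quartic monomials in the $\varphi_j(\ell'_\tau)$. This Wronskian is polynomial in $(\varphi_1,\varphi_2,\varphi_3)$, so it vanishes for all triples. □

Note that the proof uses the closed form only on the union of the simplices of the ruling.

Now let $n=2$, and let $o$ be a vertex of $P$, with edges in the directions $d_1,d_2$. Set

$$g_i(s)=f(o+sd_i),\qquad\Phi_i(s)=g_i(s)-sg_i'(s)-f(o),\qquad i=1,2.\tag{4}$$

**Observation 3.1** *Let $f$ be analytic near $P$, with indefinite Hessian at $o$. Suppose that $g_1''(0),g_2''(0)>0$, and that the tangent plane at $o$ lies strictly below $f$ on $P\setminus\{o\}$. For small $s>0$, let $t(s)$ be the small positive solution of*

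$$\Phi_1(s)=\Phi_2(t).\tag{5}$$

*Then $o+sd_1$ and $o+t(s)d_2$ are the contact points of a ruling. If $w$ has a closed form near $o$, the points $(1/s,1/t(s))$ lie on a curve of degree at most four.*

**Proof.** Since $\Phi_i(0)=0$ and $\Phi_i'(s)=-sg_i''(s)$, the function $t(s)$ is well defined and analytic. By (5), the tangents to $g_1$ at $s$ and to $g_2$ at $t(s)$ agree at $o$. So they are restrictions of one affine function $\ell_s$, which tends to the tangent plane as $s\to0$.

Cut off from $P$ a triangle at $o$, so small that the Hessian is indefinite on it and $f$ is convex on its two sides through $o$. For small $s$, compactness gives $\ell_s<f$ on the closure of the rest of $P$. Then $\ell_s\le f$ on the boundary of the triangle. The same holds inside it, where $f-\ell_s$ has no local minimum. Finally, by (3),

$$\ell'_s(o+\alpha d_1+\beta d_2)=\Phi_1'(s)\,\big(1-\alpha/s-\beta/t(s)\big),$$

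and Corollary 3.1 applies. □

If the Hessian is indefinite at $o$ and $d_i^T\nabla^2f(o)d_j>0$ for all $i,j$, the hypotheses hold for the triangle $chull\{o,o+\varepsilon d_1,o+\varepsilon d_2\}$ with small $\varepsilon>0$.

## 4 Bivariate functions

In this section we prove Theorem 2.1. Statement 2 clearly implies statement 1.

### 4.1 Statement 3 implies statement 2

Consider a cell of Observation 2.1. Contact points lie on the boundary of $P$, because the Hessian is indefinite. So $k\ge2$, and $w$ is affine if $k=3$. Let $k=2$. If $F_1$ is a vertex and $F_2$ an edge, then $p_2$ and the weights are rational in $\mathbf x$, and we are done. Since the cell is open, the only other case is that of two distinct edges.

Let $\hat f(X)=X_0f(X_1/X_0,X_2/X_0)$, and regard affine functions as linear forms on $\mathbb R^3$. The planes spanned by $\{1\}\times F_1$ and $\{1\}\times F_2$ meet in a line $\mathbb RO$. Within the $i$-th plane, the relative interior of $\{1\}\times F_i$ lies strictly on one side of this line. Choose $D_i$ on that side, and write

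$$\lambda_i(1,p_i)=\alpha_i(u_iO+D_i),\qquad G_i(u)=\hat f(uO+D_i).$$

Then $(1,\mathbf x)=\alpha_1D_1+\alpha_2D_2+\gamma O$, where $\alpha_1,\alpha_2,\gamma$ are affine in $\mathbf x$, and

$$w=\alpha_1G_1(u_1)+\alpha_2G_2(u_2).$$

Tangency at $p_i$ gives $G_i'(u_i)=\ell_{\mathbf x}(O)$. So the KKT system takes the form

$$\alpha_1u_1+\alpha_2u_2=\gamma,\qquad G_1'(u_1)=G_2'(u_2).\tag{6}$$

If both $G_i$ are affine, they have the same slope and $w$ is affine. Otherwise, it is enough to derive from the second equation a nontrivial polynomial equation of degree at most four. Indeed, the first equation describes a general line, so $u_1,u_2$ are then given by radicals.

Let $\hat f=\hat C/\hat L^2$, with $\hat C$ a cubic form and $\hat L$ a linear form. If $\hat L(O)=0$, the $G_i'$ are polynomials of degree at most two. Otherwise, with $L_i(u)=\hat L(uO+D_i)$, partial fractions give

$$G_i'(u)=\frac{\hat C(O)}{\hat L(O)^2}+\frac{N_i(u)}{L_i(u)^3},\qquad\deg N_i\le1.$$

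The constants cancel, and we obtain $N_1(u_1)L_2(u_2)^3=N_2(u_2)L_1(u_1)^3$, as required.

Now let the graph lie on a quadric. If its equation is linear in the last coordinate, then $f=Q/L=QL/L^2$ with $\deg Q\le2$, which is the previous case. (If $L$ had a zero in $U$, it would divide $Q$ and $f$ would be affine.) Otherwise, after subtracting an affine function, $f^2=Q$ with $\deg Q\le 2$. Here $f$ has no zeros, since a Taylor expansion at a zero would show that $Q$ is the square of an affine function.

Thus $G_i^2=Q_i(u)=Au^2+2B_iu+C_i$, where $A$ depends only on $O$. With $\Delta_i=B_i^2-AC_i$ we have $(G_i')^2=A+\Delta_i/Q_i$. Hence (6) implies

$$\Delta_1Q_2(u_2)=\Delta_2Q_1(u_1).$$

This equation has degree at most two. It is trivial only if $\Delta_1=\Delta_2=0$, in which case both $G_i$ are affine. □

### 4.2 Statement 1 implies statement 3

A direction $d\neq0$ is *asymptotic* at a point if $d^T\nabla^2f\,d=0$ there. We start with a classical fact.

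**Observation 4.1** *If $D^3f(d,d,d)=0$ at every point and for every asymptotic direction $d$, then the graph of $f$ lies on a quadric.*

**Proof.** Let $c$ be an integral curve of one of the two local fields of asymptotic directions. Differentiating $\dot c^T\nabla^2f\,\dot c=0$ gives $\dot c^T\nabla^2f\,\ddot c=0$, so $\ddot c$ is parallel to $\dot c$. Thus $c$ is a segment, along which $f$ is affine, and the graph is locally covered by two transversal families of lines.

Three nearby lines of the first family impose nine linear conditions on the ten coefficients of a quadric, so they lie on one. Every nearby line of the second family meets this quadric in three points, and is therefore contained in it. The equation extends to $U$ by analyticity. □

From now on, suppose that statement 1 holds and that $D^3f(d,d,d)\neq0$ for an asymptotic direction $d$ at some point. Take this point as the origin and $d$ as the $x$-axis, subtract the tangent plane, and scale the variables. Then

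$$f=xy+x^3+\sum_{i+2j\ge4}c_{ij}x^iy^j.$$

Replacing $f$ by $\varepsilon^{-3}f(\varepsilon x,\varepsilon^2y)$, we may assume that $f$ is holomorphic for $|x|,|y|<10$, and as close there to $xy+x^3$ as we wish.

Let $\Lambda$ be a real line close to the $x$-axis, with direction $d_1=(1,\mu)$. Let $o\in\Lambda$ be close to $(1,0)$, and let $d_2=(1,1)$. The numbers $d_i^T\nabla^2f(o)d_j$ are close to $6$, $7$ or $8$, so Observation 3.1 applies to a small triangle at $o$. For complex arguments of modulus at most $4$, the functions $\Phi_1$ and $\Phi_2$ are close to

$$-3s^2-2s^3\qquad\text{and}\qquad-4t^2-2t^3.$$

Let $\mathbb D=\{z\in\mathbb C:|z|<3\}$ and $X_i=\{s:|s|<4,\ \Phi_i(s)\in\mathbb D\}$. As for the two cubics, $\Phi_i:X_i\to\mathbb D$ is a connected branched covering of degree three with two simple critical points. Its monodromy group is therefore $S_3$. Its critical values are $0$ and $z_i$, where $z_1$ is close to $-1$ and $z_2$ is close to $-64/27$.

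**Observation 4.2** *The cubic polynomials whose roots are the fibres of $\Phi_1:X_1\to\mathbb D$, counted with multiplicity, span a space of dimension two.*

**Proof.** Let $Y=\{(s,t)\in X_1\times X_2:\Phi_1(s)=\Phi_2(t)\}$. A loop around $z_1$ acts as a transposition on the fibres of $\Phi_1$ and trivially on those of $\Phi_2$. So the joint monodromy group contains $S_3\times\{1\}$ and is transitive on pairs. Hence the analytic curve $Y$ is irreducible.

By Observation 3.1, there is a nonzero polynomial $F(u,v)$ of degree at most four such that $s^4t^4F(1/s,1/t)$ vanishes on an arc of $Y$, and therefore on $Y$. The curve $Y$ contains points $(0,t_0)$ and $(s_0,0)$, with $t_0$ close to $-2$ and $s_0$ close to $-3/2$. Evaluating there shows that $u^4$ and $v^4$ do not occur in $F$. Thus $G=s^3t^3F(1/s,1/t)$ is a polynomial of degree at most three in each variable which vanishes on $Y$.

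For general $t\in X_2$, the roots of $G(\cdot,t)$ are the three points of $\Phi_1^{-1}(\Phi_2(t))$. Consider the nonconstant map $t\mapsto[G(\cdot,t)]$ into the projective space of cubics. It is given by polynomials of degree at most three, and it takes the same value at the three points of a general fibre of $\Phi_2$. So its image is a line. The remaining fibres are covered by continuity. □

Next we keep $\Lambda$ fixed and let $o$ move along it. The restriction of $f$ to $\Lambda$ has a real inflection point near the origin, which is the second critical point of $\Phi_1$. Let $\xi$ be the abscissa on $\Lambda$, measured from this point. After subtracting an affine function and scaling, the restriction is $g(\xi)=\xi^3/3+O(\xi^4)$.

**Observation 4.3** *We have $g(\xi)=\xi^3/\big(3(1-\kappa\xi)^2\big)$ for a constant $\kappa$.*

**Proof.** Let $1/\tau$ be the coordinate of $o$, so that $\tau$ ranges over an interval. By (4), $\Phi_1$ has the same fibres as

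$$\Psi(\xi)=g'(\xi)+\tau\big(g(\xi)-\xi g'(\xi)\big)=\xi^2+\psi_3\xi^3+\psi_4\xi^4+\cdots.$$

Each $\psi_j$ is a polynomial of degree at most one in $\tau$, and $\psi_3$ has degree exactly one. The fibre through $0$ is $\{0,0,a\}$, where $a=a(\tau)$ is close to $3/2$. We will show that $b=1/a$ is an affine function of $\tau$.

Let $p\ne q$ be points near $0$ with $\Psi(p)=\Psi(q)$, and set $\sigma=p+q$, $\pi=pq$. Division by $p-q$ gives

$$\sigma+\psi_3(\sigma^2-\pi)+\psi_4(\sigma^3-2\sigma\pi)+\psi_5(\sigma^4-3\sigma^2\pi+\pi^2)+\dots=0.$$

Solving recursively, we get $\sigma=\sum_{j\ge1}A_j\pi^j$, where every $A_j$ is a polynomial in $\tau$. In particular,

$$A_1=\psi_3,\qquad A_2=-\psi_3^3+2\psi_3\psi_4-\psi_5,$$

$$A_3=-2\psi_3A_1A_2+\psi_4(2A_2-A_1^3)+3\psi_5A_1^2-3\psi_6A_1+\psi_7.$$

Thus $\deg A_1=1$, $\deg A_2=3$ and $\deg A_3\le5$.

Divide the cubic of any other fibre by $\xi^2(\xi-a)$. By Observation 4.2, the quotient is constant on fibres. In the variable $u=1/\xi$, and after an affine change of its values, it has the form

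$$S(u)=u^2+\gamma u+\frac{\delta}{u-b}.$$

Set $E=\sigma/\pi+\gamma$. The equation $S(1/p)=S(1/q)$ gives $E\,(1/p-b)(1/q-b)=\delta$, that is,

$$E=\pi(\delta+\beta E+bE^2),\qquad\text{where }\ \beta=-b(b+\gamma).\tag{7}$$

Comparing coefficients, we find $\gamma=-A_1$ and

$$A_{j+1}=\delta\sum_{0\le2k\le j-1}N_{jk}\,\beta^{j-1-2k}(b\delta)^k,\qquad j\ge1,\tag{8}$$

with integers $N_{jk}$ such that $N_{j0}=1$. The first cases are $A_2=\delta$, $A_3=\delta\beta$ and $A_4=\delta\beta^2+b\delta^2$. So $\beta$ and $b$ are rational functions of $\tau$, and (8) holds as an identity of rational functions.

Suppose that $b$ has a pole of order $m$ at some $\tau_0\in\mathbb C$. By (7), $\beta$ has a pole of order $2m$ there. Since $\delta$ is a polynomial, the term $k=0$ has the strictly highest pole in the sum in (8). Hence $A_{j+1}$ has a pole for large $j$, which is impossible. So $b$ is a polynomial. As $b(b+\gamma)=-A_3/A_2$ has degree at most two and $\deg\gamma=1$, we conclude that $b=b_0+b_1\tau$.

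The function $a(\tau)$ is not constant, since otherwise $\Psi(a)=0$ for all $\tau$ would give $g'(a)=0$, whereas $g'$ is close to $\xi^2$. Eliminating $\tau$ from $\Psi(a)=0$ and $1/a=b_0+b_1\tau$ shows that

$$(1-b_0\xi)(\xi g'-g)=b_1\xi g'$$

on an interval, and hence identically. The terms of order three give $b_1=2/3$. Therefore $g'/g=3/\xi+6b_0/(1-3b_0\xi)$, and the result follows with $\kappa=3b_0$. □

We can now complete the proof. On every line close to the $x$-axis, $f$ is a quotient, in lowest terms, of a polynomial of degree at most three by the square of an affine function. By Observation 2.2, $f=C/D$ near the origin, with coprime polynomials $C,D$.

Restriction to a general line preserves degrees and coprimality. So $\deg C\le3$, and either $D$ is constant or $D=0$ is a conic which meets general lines in a double point. In both cases we may take $D=L^2$ with $L$ real and affine. The identity $L^2f=C$ extends to $U$. If $L$ had a zero in $U$, then $L^2$ would divide $C$ and $f$ would be affine. This proves statement 3. □

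## 5 Functions of three or more variables

Here we prove Theorem 2.2. Place the origin at a point of $U$ and subtract the tangent plane. Choose coordinates in which the quadratic part of $f$, restricted to the first two variables, is $q=x_1x_2$. Then

$$f_\varepsilon(\mathbf x)=\varepsilon^{-2}f(\varepsilon x_1,\varepsilon x_2,\varepsilon^2x_3,\dots,\varepsilon^2x_n)$$

is analytic in $(\varepsilon,\mathbf x)$, with $f_0=q$. It is enough to find one polytope over which the envelope of $f_\varepsilon$ has no closed form for small $\varepsilon>0$.

### 5.1 The polytope and its ruling

In the space of the first three variables, let

$$p_0=(0,0,0),\quad p_\pm=(\pm1,\mp1,-1),\qquad t_0=(1,1,0),\quad t_\pm=(1,2,\pm1).$$

The $p_i$ are affinely independent and the $t_i$ are linearly independent. Moreover,

$$(q-x_3)(p_i+st_i)=q(t_i)s^2,\qquad q(t_0)=1,\quad q(t_\pm)=2.\tag{9}$$

Let $e_j$ be the unit vectors. We call *generators* the three segments $\{p_i+st_i:|s|\le1/10\}$ and the points $v_j=je_1-je_2+e_j$, $4\le j\le n$. Their convex hull $P$ is full-dimensional and has at most $n+3$ vertices.

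There is $\kappa>0$ such that $q(y-y')\le-\kappa\|y-y'\|^2$ whenever $y,y'$ lie in different generators. Each $\mathbf x\in P$ is a convex combination $\sum\lambda_iy_i$ with one point from each generator, and

$$q(\mathbf x)-\sum_i\lambda_iq(y_i)=-\sum_{i<j}\lambda_i\lambda_jq(y_i-y_j)\ge\kappa\Big(\sum_i\lambda_i\|y_i\|^2-\|\mathbf x\|^2\Big).$$

For small $\varepsilon$, the function $f_\varepsilon-q-\kappa\|\cdot\|^2$ is concave on $P$, and so $f_\varepsilon(\mathbf x)\ge\sum\lambda_if_\varepsilon(y_i)$. Hence an affine function which underestimates $f_\varepsilon$ on the generators does so on $P$.

Let $m=ax_1+bx_2+cx_3+d$. We require $x_3+m$ to be tangent to $f_\varepsilon$ along each segment, at a point $p_i+s_it_i$. These are six equations in the seven unknowns $(m,s_0,s_+,s_-)$. By (9), for $\varepsilon=0$ they have the zero solution, at which their linearization is

$$m(p_i)=0,\qquad2q(t_i)s_i=m(t_i).$$

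This linear system has a one-dimensional solution space, on which $m$ is a multiple of $x_1+x_2$. By the implicit function theorem, the solutions near zero are analytic functions of $\varepsilon$ and of $\tau=a+2b$.

Extend $x_3+m$ to $\mathbb R^n$ by interpolating $f_\varepsilon$ at the $v_j$. Since $f_\varepsilon$ is convex on the three segments, we obtain a ruling for each small $\varepsilon$.

### 5.2 The degree of the ruling

Let $\varepsilon=0$. The forms $X_i=m(t_i)/(2\sqrt{q(t_i)})$, where $m(t_i)$ denotes the derivative of $m$ along $t_i$, are linear coordinates on the space of $(a,b,c)$. By (9), the tangency conditions are

$$m(p_i)=-X_i^2,\qquad i\in\{0,+,-\}.\tag{10}$$

Explicitly, $d=-(a+b)^2/4$ and $d-c\pm(a-b)=-(\tau\pm c)^2/8$. It follows that

$$a-b=-\tau c/4,\qquad72\,c\,(8-c)=\tau^2\big(72-(8-c)^2\big).$$

So $c$ is a nonconstant even function of $\tau$, and $1,c,\tau,\tau c$ are linearly independent. Hence the arc $(a,b,c)(\tau)$ is not planar. Its complex Zariski closure $\Gamma$ is therefore an irreducible curve of degree at least three.

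Eliminating $d$ from (10) shows that $\Gamma$ lies on two quadrics with leading forms $X_\pm^2-X_0^2$. Their intersection meets the plane at infinity transversally, at the four points $(1:\pm1:\pm1)$. Any three of these directions are independent, and $\Gamma$ passes through at least three of them.

At such a point, with direction $e$ and local parameter $\zeta$, we have $(a,b,c)=e/\zeta+O(1)$, while $d=-X_0^2$ has a double pole. Consequently,

$$(a',b',c')/d'=\rho\,\zeta e+O(\zeta^2),\qquad\rho\ne0.$$

Thus the irreducible curve $\Gamma'\subset\mathbb P^3$ traced by $(a':b':c':d')$ has three branches through $(0:0:0:1)$, with independent tangents. The plane spanned by two of these tangents does not contain $\Gamma'$, and meets it with multiplicity at least $2+2+1$. Hence $\deg\Gamma'\ge5$.

A general projection of $\Gamma'$ to a plane is irreducible of the same degree. So there are three linear functionals of $m$ for which the Wronskian in the proof of Corollary 3.1 is not identically zero. By continuity, this remains true for small $\varepsilon$. Therefore $conv_{f_\varepsilon,P}$ has no closed form. □

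## 6 Functions $x^ay^b$ over boxes

We now prove Theorem 2.3. After scaling, the corner is $o=(1,1)$. The difference between $f$ and its tangent plane at $o$ is

$$(1-x^a)(1-y^b)+[x^a-1-a(x-1)]+[y^b-1-b(y-1)].$$

On a nonnegative box all three terms are nonnegative, and the brackets vanish only at $x=1$ and $y=1$. The same holds in the setting of [12, Section 5], where the exponents are odd and the convex subsegments at $o$ are nondegenerate. So the hypothesis of the theorem covers both situations.

The Hessian at $o$ has determinant $ab(1-a-b)<0$, and Observation 3.1 applies with $d_1=(-1,0)$, $d_2=(0,-1)$. Equation (5) becomes

$$\phi_a(1-s)=\phi_b(1-t),\qquad\phi_a(x)=ax^{a-1}-(a-1)x^a.\tag{11}$$

Set $u=1/s$ and $v=1/t$. The chords of the ruling cover all points of $\mathcal B\setminus\{o\}$ near $o$, and the chord through $(x,y)$ satisfies

$$(1-x)u+(1-y)v=1.\tag{12}$$

If $a=b$, then $s=t=2-x-y$, as in [12].

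Let $a>b$, the other case being symmetric. The monodromy group of $\phi_a$ is transitive. It contains an $(a-1)$-cycle, from the value $0$, and a transposition, from the value $1$. Hence it is $S_a$.

Over the splitting field of $\phi_b(y)-z$, the Galois group of $\phi_a(x)-z$ is a normal subgroup of $S_a$ of index at most $b!<a!$. It is nontrivial, and therefore transitive. So $\phi_a(x)-\phi_b(y)$ is irreducible.

We have $1-\phi_a(1-1/u)=R_a(u)/u^a$, where $R_a$ has degree $a-2$ and $R_a(0)\ne0$. Thus (11) is the irreducible curve

$$v^bR_a(u)=u^aR_b(v),$$

which has degree $a+b-2$. If $a+b\le6$, its intersection with the line (12) is found by radicals. If $a+b\ge7$, Observation 3.1 excludes a closed form. □

For example, the envelope of $x^2y^3$ near the corner is obtained from (12) and the cubic equation $v^3=u^2(3v-2)$. On the other hand, distinct odd exponents larger than one have sum at least eight. So none of the envelopes left in implicit form in [12, Section 5.4] has a closed form.

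## 7 Quadratic functions over boxes

In this section we prove Theorem 2.4.

### 7.1 Three variables

It is enough to treat $n=3$, since dummy variables can be added. Let $q$ be a quadratic function with quadratic part $Q$. Consider a cell of Observation 2.1, and set $h=q-\ell_{\mathbf x}\ge0$.

The form $Q$ is positive definite along each $F_i$. Indeed, $p_i$ minimizes $h$ on $F_i$, and a null direction would give a segment of contact points around the extreme point $p_i$. In particular, $p_i$ is the only contact point in $F_i$. We also have $Q(p_i-p_j)\le0$, because $h$ is nonnegative on $[p_i,p_j]$ and vanishes at its ends.

If $k=1$, then $w=q$, and if $k=4$, then $w$ is affine. So let $k\in\{2,3\}$, in which case all $F_i$ are proper faces. Set $\rho=\sum_i(\dim F_i+1)-4$.

**Observation 7.1** *If $\rho\le1$ and at most two of the $F_i$ are not vertices, then $w$ has degree at most four over $\mathbb R(\mathbf x)$.*

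**Proof.** Let $W_i\subset\mathbb R^4$ be the span of $\{1\}\times F_i$, and define $\hat q$ as in Section 4.1. Since the cell is open, the $W_i$ span $\mathbb R^4$. The vectors $Y_i=\lambda_i(1,p_i)$ locally minimize $\sum\hat q(Y_i)$ on the affine space

$$\Big\{Y_i\in W_i,\ \sum Y_i=(1,\mathbf x)\Big\},$$

which has dimension $\rho$. If $\rho=0$, then $w$ is rational.

If $\rho=1$, let $t$ be an affine parameter on this space. Vertices contribute affine terms. So the objective is $N_1/L_1+N_2/L_2+L_3$, with $\deg_tN_i\le2$, $\deg_tL_i\le1$, and coefficients polynomial in $\mathbf x$. The numerator of its derivative has degree at most four in $t$. If it is identically zero, $w$ is rational. Otherwise the optimal $t$ is one of its roots, and $w\in\mathbb R(\mathbf x,t)$. □

The next observation extends the computation for two edges in [12, Section 4.2].

**Observation 7.2** *Suppose that $F_1,F_2$ are two facets or two coplanar edges, and let $A$ be the affine hull of their union. Then $p_1-p_2$ has a constant direction on the cell. In the local problem of Observation 7.1, the two faces can be replaced by $A$, carrying a fixed quadratic function $\tilde q$.*

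**Proof.** We work in $A$, where $F_1,F_2$ lie on hyperplanes $\eta_i=0$ with normals $\nu_i$. Let $H$ be the Hessian of $q$ on $A$. If $H$ is singular, it is positive semidefinite with a one-dimensional kernel, and $p_1-p_2$ spans this kernel.

Otherwise, write $\nabla h(p_i)=\mu_i\nu_i$. The function $h-\frac12\nabla h^TH^{-1}\nabla h$ is constant, so

$$H(p_1-p_2)=\mu_1\nu_1-\mu_2\nu_2,\qquad\mu_1^2\,\nu_1^TH^{-1}\nu_1=\mu_2^2\,\nu_2^TH^{-1}\nu_2.$$

Here $\nu_i^TH^{-1}\nu_i\ne0$, because $H$ is definite along $F_i$. This leaves at most two directions, and by continuity only one occurs on the cell.

This direction is transversal to both hyperplanes, since $Q(p_1-p_2)\le0$. Choose $\kappa$ so that $\tilde q=q+\kappa\eta_1\eta_2$ is affine along it. Then $\tilde q$ interpolates $q$ linearly on the chords with this direction between the hyperplanes. Hence, near $(\lambda_1p_1+\lambda_2p_2)/(\lambda_1+\lambda_2)$, each value of $\tilde q$ is attained by a feasible combination of a point of $F_1$ and a point of $F_2$. At that point itself, the combination is the given one. □

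If $k=2$, either Observation 7.1 applies, or we have two facets and $w=\tilde q$. It remains to treat $k=3$.

**Observation 7.3** *If $k=3$, then no $F_i$ is a facet.*

**Proof.** Suppose that $F_1$ is a facet. Completing squares, we find affine coordinates $(\xi,z)\in\mathbb R^2\times\mathbb R$, centered at $p_1$, such that $F_1\subset\{z=0\}$, the box lies in $\{z\ge0\}$, and

$$h=\|\xi\|^2+z(\alpha-\beta z).$$

The points $p_2,p_3$ have $z>0$. The map $(\xi,z)\mapsto(\xi/z,1/z)$ preserves segments in this half-space, and $h/z^2=\|\xi/z\|^2+\alpha/z-\beta$ is convex in the new coordinates. It is nonnegative on $[p_2,p_3]$ and zero at the ends, so it vanishes on the segment. Then $\xi/z$ is constant there, and $p_1,p_2,p_3$ are collinear, a contradiction. □

If at most two of the three faces are edges, Observation 7.1 applies. If all three are edges and two of them are coplanar, Observation 7.2 reduces the problem to a plane and an edge. Then $\rho=1$, and the proof of Observation 7.1 applies.

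We are left with three pairwise skew edges. This is the configuration which destroyed the closed form in Section 5, but on a box it degenerates.

**Observation 7.4** *If $F_1,F_2,F_3$ are pairwise skew edges of the box, then $w$ is a polynomial of degree at most two on the cell.*

**Proof.** After scaling and reflections, the edges are $[001,101]$, $[100,110]$ and $[010,011]$ in the unit cube. They are alternate edges of the hexagon

$$001,\ 101,\ 100,\ 110,\ 010,\ 011,$$

whose other three edges are translates of them. Set $r_v=\sqrt{h(v)}$ at each vertex. On an edge $[v,v']$ we have

$$h((1-s)v+sv')=\big((1-s)r_v-sr_{v'}\big)^2+s(1-s)\big[(r_v+r_{v'})^2-Q(v-v')\big].$$

Therefore $r_v+r_{v'}\ge\sqrt{Q(v-v')}$ on all six edges, with equality on $F_1,F_2,F_3$. Each side of this inequality has the same sum over the two triples of alternate edges. So equality holds on all six.

It follows that $r_v=c_v\pm t$ on the hexagon, with constants $c_v$ and a single analytic function $t=t(\mathbf x)$. The six vertices affinely span $\mathbb R^3$, and $\ell_{\mathbf x}(v)=q(v)-r_v^2$. Hence

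$$\ell_{\mathbf x}=\ell^{(0)}+t\,\ell^{(1)}-t^2$$

for fixed affine functions $\ell^{(0)},\ell^{(1)}$. If $t$ is constant, $w$ is affine. Otherwise, $\mathbf x'\mapsto\ell_{\mathbf x'}(\mathbf x)$ is maximal at $\mathbf x'=\mathbf x$, which gives $t=\ell^{(1)}(\mathbf x)/2$. Thus $w=\ell^{(0)}+(\ell^{(1)})^2/4$. □

### 7.2 Four or more variables

For $n\ge4$ and a large constant $M$, consider on $[0,1]^n$ the function

$$q=\sum_{i=1}^n8^i(x_i^2+x_i)-2\sum_{i=1}^{n-1}8^{i+1}x_ix_{i+1}+M\sum_{j\ge i+2}x_ix_j.$$

The last sum vanishes exactly on the faces where only two consecutive variables $x_i,x_{i+1}$ may be nonzero. On such a face,

$$q=8^i\big[2(2x_{i+1}-x_i)^2+8x_{i+1}(1-x_i)+x_i(1-x_i)\big].$$

This is nonnegative, and vanishes only at $0$ and at $p_i=e_i+e_{i+1}/2$.

At $0$ all partial derivatives of $q$ are positive. At $p_i$ we have $\partial_iq=-5\cdot8^i$, and $\partial_jq>0$ for $j\ne i,i+1$ once $M$ is large. Thus, near each of these $n$ points, $q$ increases at a positive rate when any variable at a bound moves into the cube. The points are strict local minimizers, on neighborhoods which need not shrink as $M$ grows. By compactness, we can fix $M$ so that $q>0$ at all other points of the cube.

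It follows that, for a small linear function $\ell=\sum m_ix_i$, the minimum of $q-\ell$ is attained at $0$ or on one of the edges $e_i+[0,1]e_{i+1}$, near $p_i$. On this edge $q=8^{i+1}(x_{i+1}-1/2)^2$, so the minimum of $q-\ell$ there is zero exactly when

$$m_i=-\frac{m_{i+1}}2-\frac{m_{i+1}^2}{4\cdot8^{i+1}}.$$

With $m_n=\tau$ small, this recursion defines a ruling in which $m_{n-j}$ is a polynomial of degree $2^j$ in $\tau$. We have $m_n'=1$ and $\deg m_{n-1}'=1$. So the curve $(m_n':m_{n-1}':m_1')$ is the graph of a polynomial of degree $2^{n-1}-1\ge7$, and lies on no quartic. By Corollary 3.1, the envelope has no closed form. This completes the proof of Theorem 2.4. □

## 8 Conclusions

For analytic functions with indefinite Hessian, we have determined when closed-form convex envelopes exist over all polytopes. The bilinear and fractional functions belong to two finite-dimensional bivariate families for which the KKT system reduces to an equation of degree at most four, and there are no other cases in any dimension. Boxes allow more: every quadratic function of three variables has an envelope in radicals over a box, although this fails with four variables.

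The negative results concern formulae only. They do not prevent the numerical evaluation of the envelope [16] or its representation with auxiliary variables [1, 20]. We have not classified the functions whose envelopes have closed forms over all boxes, nor the nonconvex functions whose Hessian is nowhere indefinite. Corollary 3.1 provides a necessary condition in both problems.

## References

[1] K. M. Anstreicher, S. Burer, Computable representations for convex hulls of low-dimensional quadratic forms, *Mathematical Programming*, 124: 33–43 (2010)

[2] E. Arbarello, M. Cornalba, P. A. Griffiths, J. Harris, *Geometry of Algebraic Curves, Volume I*, Springer (1985)

[3] C. Bajaj, The algebraic degree of geometric optimization problems, *Discrete & Computational Geometry*, 3: 177–191 (1988)

[4] J. Barrera, E. Moreno, G. Muñoz, Convex envelopes for ray-concave functions, arXiv:2105.03532 (2021)

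[5] J. Bochnak, M. Coste, M.-F. Roy, *Real Algebraic Geometry*, Springer (1998)

[6] S. Bochner, W. T. Martin, *Several Complex Variables*, Princeton University Press (1948)

[7] A. Göß, J. Krause, M. Kuchlbauer, T. Kuen, On convex envelopes of bilinear terms over polygonal domains, arXiv:2610.39826 (2026)

[8] M. Jach, D. Michaels, R. Weismantel, The convex envelope of (n–1)-convex functions, *SIAM Journal on Optimization*, 19: 1451–1466 (2008)

[9] T. Karmarkar, Y. Lucet, Computing the convex envelope of bivariate piecewise linear-quadratic functions in linear time, arXiv:2609.19343 (2026)

[10] A. Khajavirad, N. V. Sahinidis, Convex envelopes generated from finitely many compact convex sets, *Mathematical Programming*, 137: 371–408 (2013)

[11] A. Khovanskii, *Topological Galois Theory*, Springer (2014)

[12] M. Locatelli, On the computation of convex envelopes for bivariate functions through KKT conditions, *Optimization Online*, preprint 5280 (2016)

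[13] M. Locatelli, Convex envelopes of some quadratic functions over the n-dimensional unit simplex, *SIAM Journal on Optimization*, 25: 589–621 (2015)

[14] M. Locatelli, Polyhedral subdivisions and functional forms for the convex envelopes of bilinear, fractional and other bivariate functions over general polytopes, *Journal of Global Optimization*, 66: 629–668 (2016)

[15] M. Locatelli, Convex envelope of bivariate cubic functions over rectangular regions, *Journal of Global Optimization*, 76: 1–24 (2020)

[16] M. Locatelli, F. Schoen, On convex envelopes for bivariate functions over polytopes, *Mathematical Programming*, 144: 65–91 (2014)

[17] G. P. McCormick, Computability of global solutions to factorable nonconvex programs: Part I – Convex underestimating problems, *Mathematical Programming*, 10: 147–175 (1976)

[18] B. Müller, F. Serrano, A. Gleixner, Using two-dimensional projections for stronger separation and propagation of bilinear terms, *SIAM Journal on Optimization*, 30: 1339–1365 (2020)

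[19] M. Rosenlicht, On the explicit solvability of certain transcendental equations, *Publications Mathématiques de l'IHÉS*, 36: 15–22 (1969)

[20] A. Santana, S. S. Dey, The convex hull of a quadratic constraint over a polytope, arXiv:1812.10160 (2018)
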